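# Optimal Tracking under Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking controller copies its reference to the plant output, where others can observe it. For a Gaussian reference, Bayesian differential privacy of such a loop has been obtained by adding Gaussian noise to a given linear controller. This leaves open how well *any* private controller can track. We determine the optimum over all causal randomized controllers, to first order in the horizon $T$. When $\varepsilon=o(T)$, the parameter $\varepsilon$ reduces the tracking error through the Hankel norm of the reference model, while $\gamma$ and $\delta$ do so through its $H^2$ norm. When $\varepsilon$ is proportional to $T$, the optimum is given by the sequential rate-distortion function. We construct asymptotically optimal controllers, and show that linear loops with Gaussian noise obtain at most half of the optimal improvement when $1\ll\varepsilon\ll T$.

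## I. Introduction

The reference of a control system, such as a route or a demand profile, is often private. Differential privacy was brought to dynamical systems in [1], and its conflict with tracking was studied in [2], [3]. Building on [4], Sugiura, Ito and Kashima [5] introduced Bayesian differential privacy for linear systems, which compares two independent draws from the prior of the private signal. For a given tracking loop, they found the least Gaussian noise that satisfies a sufficient condition for privacy. They also suggested scaling the privacy level with the horizon.

The controller in [5] is fixed before privacy is considered. In this study, we let it be arbitrary and ask: *by how much can a causal controller reduce the tracking error if its output must hide the reference?* Put $\eta=1-\sqrt\gamma\,(1-\delta)$. Theorem 5 below shows that, for $\varepsilon=o(T)$ bounded away from zero, the largest reduction of the total squared error is

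$$(1+o(1))\left(\eta T\sigma_2^2+\kappa(\varepsilon)^2\sigma_H^2\right).$$

Here $\sigma_2$ and $\sigma_H$ are the $H^2$ and Hankel norms of the strictly proper part of the reference model, and $\kappa(\varepsilon)$ is an expectile of the normal distribution. The theorem also solves the long-time average problem $\varepsilon\sim\rho T$.

Other designs with a Gaussian prior measure privacy by mutual or directed information [6], [7], or by pointwise maximal leakage [8]. The closest optimality results are of two kinds. For a static vector, Asi, Feldman and Talwar [9] proved that a two-level randomizer is optimal for unbiased estimation under pure local privacy. The constant $\kappa$ corresponds to their Gaussian variant, but their setting has no causality constraint. Under a mutual information constraint, optimal causal reproduction is described by sequential rate-distortion theory [10], [11]. To our knowledge, the Hankel norm law, the exact dependence on $(\gamma,\delta)$, and the connection between this privacy notion and [10], [11] are new.

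Section II describes the model. Section III states the main theorem and proves its upper bounds. Section IV designs controllers that attain them. Section V gives an example, and Section VI concludes.

*Notations:* Logarithms are natural, $a_+=\max(a,0)$, and $g\sim\mathcal N(0,1)$ has distribution function $\Phi=1-\mathsf Q$. Capital letters denote stacked sequences, and $X_{\le t}$ is the part of $X$ up to time $t$. Relative entropy and mutual information are written $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. We use Talagrand's inequality [12] for the Wasserstein distance: every law $\mu$ on $\mathbb R^n$ satisfies

$$W_2^2(\mu,\mathcal N(0,I))\le 2D(\mu\|\mathcal N(0,I)).\tag{1}$$

The left side is at least the squared norm of the mean of $\mu$. For $n=1$ it is attained by the monotone coupling.

## II. Bayesian differential privacy for tracking control

As in [5], consider the plant and reference model

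$$\begin{aligned}x_p(t+1)&=A_px_p(t)+B_pu_p(t),& y_p(t)&=C_px_p(t),\\ x_r(t+1)&=A_rx_r(t)+B_r\xi(t),& r(t)&=C_rx_r(t)+D_r\xi(t).\end{aligned}$$

The initial states are zero, the signals $u_p,y_p,r,\xi$ take values in $\mathbb R^m$, and the $\xi(t)$ are independent $\mathcal N(0,I)$ vectors. Let $G_r$ be the transfer function from $\xi$ to $r$.

**Assumption 1.** The matrices $C_pB_p$ and $D_r$ are invertible, $A_r$ is Schur stable, and $G_r$ is not constant.

A *controller* chooses $u_p(t)$ as a Borel function of $r(0),\dots,r(t)$ and a private random seed independent of $\xi$. This includes feedback, since past inputs determine the plant state. Write $y(t)=y_p(t+1)$ and

$$X=[\xi(0);\dots;\xi(T-1)],\qquad Y=[y(0);\dots;y(T-1)].$$

The attacker observes $Y$. We consider controllers with $\mathbb E|Y|^2<\infty$. The sequences $r$ and $\xi$ determine each other causally, so we may regard $X$ as the secret. Let $P_x$ be the law of $Y$ given $X=x$.

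**Definition 2.** Let $\varepsilon>0$ and $\gamma,\delta\in[0,1]$. Write $x\approx x'$ if, for all Borel sets $\mathcal S$,

$$P_x(\mathcal S)\le e^\varepsilon P_{x'}(\mathcal S)+\delta\quad\text{and}\quad P_{x'}(\mathcal S)\le e^\varepsilon P_x(\mathcal S)+\delta .$$

A controller is *$(\gamma,\varepsilon,\delta)$-BDP* if $\mathbb P[X\approx X']\ge\gamma$, where $X'$ is an independent copy of $X$.

For $Y=FX+W$ with independent Gaussian noise of covariance $\Sigma_w\succ0$, and $0<\delta<1/2$, the sufficient condition of [5, Theorem 7] is

$$\lambda_{\max}(F^\top\Sigma_w^{-1}F)\le\frac1{c(\gamma,T)^2\,\mathsf R(\varepsilon,\delta)^2}.\tag{2}$$

Here $c(\gamma,T)^2/2$ is the $\gamma$-quantile of $\chi^2_{(T+1)m}$, and $\mathsf R(\varepsilon,\delta)=\big(\mathsf Q^{-1}(\delta)+\sqrt{\mathsf Q^{-1}(\delta)^2+2\varepsilon}\big)/(2\varepsilon)$.

**Remark 3.** Definition 2 is the pairwise property that the proofs of [5, Theorem 7 and Corollary 8] establish; see also [13]. The displayed formula in [5, Definition 6] is weaker, since it fixes $\mathcal S$ before drawing the pair. Our controllers satisfy both versions. Our upper bounds concern Definition 2.

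## III. Limits of tracking performance

### A. Formulation

Leaving the plant at rest is perfectly private. We therefore measure a controller by its *improvement* over rest,

$$J=\sum_{t=1}^T\mathbb E\left[|r(t)|^2-|r(t)-y_p(t)|^2\right].$$

**Problem 4.** Find the supremum $J_T^*(\gamma,\varepsilon,\delta)$ of $J$ over all $(\gamma,\varepsilon,\delta)$-BDP controllers.

Put $h_j=C_rA_r^jB_r$ and $z(t)=\sum_{k=0}^th_{t-k}\xi(k)$, and write $Z=L_TX$. Since $r(t+1)=z(t)+D_r\xi(t+1)$,

$$J=\mathbb E\left[2\langle Z,Y\rangle-|Y|^2\right].\tag{3}$$

Call $(X,Y)$ a *causal pair* if each $\xi(t)$ is $\mathcal N(0,I)$ and independent of $(X_{<t},Y_{<t})$. Every controller generates a causal pair. Conversely, the law of any causal pair is realized by sampling $y(t)$ from its conditional law given $(X_{\le t},Y_{<t})$ and applying

$$u_p(t)=(C_pB_p)^{-1}\big(y(t)-C_pA_px_p(t)\big).$$

We use three norms of $G_r-D_r$:

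$$\sigma_2^2=\sum_{j\ge0}{\rm Tr}(h_jh_j^\top),\qquad \sigma_H=\big\|[h_{i+j}]_{i,j\ge0}\big\|,\qquad \sigma_\infty=\|G_r-D_r\|_{H^\infty}.$$

The squared Hankel norm $\sigma_H^2$ is the largest eigenvalue of the product of the controllability and observability Gramians. Also, $\|L_T\|\le\sigma_\infty$ and $T\sigma_2^2-O(1)\le\mathbb E|Z|^2\le T\sigma_2^2$.

Let $\kappa=\kappa(\varepsilon)>0$ be the unique solution of

$$e^\varepsilon\,\mathbb E(g-\kappa)_+=\mathbb E(\kappa-g)_+ .\tag{4}$$

It is continuous and increasing in $\varepsilon$. The Gaussian tail estimate gives $\kappa(\varepsilon)^2\sim2\varepsilon$ as $\varepsilon\to\infty$.

Finally, let $b_T(K)$ be the supremum of (3) over causal pairs with $I(X;Y)\le K$, and put

$$b(\rho)=\sup_T\frac{b_T(\rho T)}T\le\sigma_2^2 .$$

Centering $Y$ does not decrease $J$. If centered controllers run on consecutive blocks, each using only its own block of $\xi$ and a fresh seed, then their improvements add, and so do their mutual informations. Hence the supremum over $T$ is a limit, and $\sigma_2^2-b(\rho)$ is the sequential distortion-rate function of $z$. A semidefinite representation for $B_rB_r^\top\succ0$ is given in [11].

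Running a controller with some probability, and resting otherwise, shows that $b_T(K)/K$ is nonincreasing. Thus $b$ is nondecreasing and $b(\rho)/\rho$ is nonincreasing, so $b$ is continuous on $(0,\infty)$.

**Theorem 5.** Let $\gamma,\varepsilon,\delta$ depend on $T$, and put $\eta=1-\sqrt\gamma\,(1-\delta)$. The following hold as $T\to\infty$.

(i) If $\liminf\varepsilon>0$ and $\varepsilon/T\to0$, then

$$J_T^*(\gamma,\varepsilon,\delta)=(1+o(1))\left(\eta T\sigma_2^2+\kappa(\varepsilon)^2\sigma_H^2\right).$$

(ii) If $\varepsilon/T\to\rho\in(0,\infty)$, then

$$J_T^*(\gamma,\varepsilon,\delta)=T\left(\eta\sigma_2^2+(1-\eta)b(\rho)\right)+o(T).$$

Moreover, $J_T^*(1,\varepsilon,0)\le\kappa(\varepsilon)^2\sigma_H^2$ for every $T$ and $\varepsilon$.

The rest of this section proves the upper bounds.

### B. Bounds due to causality

Information released at time $k$ can concern only innovations up to $k$, and it can improve only outputs from $k$ onward. This is the origin of the Hankel norm. The following lemma is a martingale counterpart of Arveson's distance formula [14].

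**Lemma 6.** Every causal pair satisfies $J\le\sigma_H^2\,\mathbb E\big|\mathbb E[X\mid Y]\big|^2$.

*Proof.* Let $\hat X_t=\mathbb E[X\mid Y_{\le t}]$, $\hat X_{-1}=0$, and $\Delta_k=\hat X_k-\hat X_{k-1}$. By causality, the components of $\Delta_k$ at times after $k$ vanish. Completion of the square and orthogonality of martingale increments give

$$\mathbb E\left[2\langle z(t),y(t)\rangle-|y(t)|^2\right]\le\mathbb E|(L_T\hat X_t)(t)|^2=\sum_{k\le t}\mathbb E|(L_T\Delta_k)(t)|^2 .$$

For $i\ge0$ we have $(L_T\Delta_k)(k+i)=\sum_{j=0}^kh_{i+j}\Delta_k(k-j)$. Hence $\sum_{t\ge k}|(L_T\Delta_k)(t)|^2\le\sigma_H^2|\Delta_k|^2$. Sum over $k$ and use $\sum_k\mathbb E|\Delta_k|^2=\mathbb E|\hat X_{T-1}|^2$. ∎

We shall discard the part of the joint law on which privacy fails. The remaining law need not be causal. We repair it by the sequential coupling of Marton [15] and Talagrand [12].

Let $P$ be the law of a causal pair, and let $P'$ be a probability law with $\theta P'\le P$ for some $\theta\in(0,1]$. Let $J'$ and $I'$ be the values of (3) and $I(X;Y)$ under $P'$. Put

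$$M^2=\mathbb E'\big|\mathbb E'[X\mid Y]\big|^2,\qquad d=\log(1/\theta).$$

**Lemma 7.** We have

$$J'\le\Big(\min\big\{\sigma_H(M+\sqrt{2d}),\ \sqrt{b_T(I')}\big\}+\sigma_\infty\sqrt{2d}\Big)^2 .\tag{5}$$

*Proof.* Order the scalar variables as they appear in $\xi(0),y(0),\xi(1),y(1),\dots$. For a scalar coordinate $X_i$ of $X$, let $\mu_i$ be its conditional law under $P'$ given all preceding variables. The corresponding law under $P$ is $\mathcal N(0,1)$. By the chain rule,

$$\sum_i\mathbb E'D(\mu_i\|\mathcal N(0,1))\le D(P'\|P)\le d .$$

In particular, the distribution function $F_i$ of $\mu_i$ is almost surely continuous. Set $\tilde X_i=\Phi^{-1}(F_i(X_i))$. Under $P'$, this variable is standard normal and independent of all preceding variables. Thus $(\tilde X,Y)$ is a causal pair, and (1) gives $\mathbb E'|X-\tilde X|^2\le2d$.

Since $\tilde X_{\le t}$ is a function of $(X_{\le t},Y_{<t})$, causality and data processing yield, under $P'$,

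$$I(\tilde X;Y)=\sum_tI(\tilde X_{\le t};y(t)\mid Y_{<t})\le\sum_tI(X;y(t)\mid Y_{<t})=I'.$$

We may assume $N^2:=\mathbb E'|Y|^2>0$. Put $\beta=\mathbb E'\langle L_T\tilde X,Y\rangle/N$. The causal pair $(\tilde X,\beta Y/N)$ has improvement $\beta^2$. Therefore $\beta^2\le b_T(I')$. Lemma 6 and the triangle inequality also give $|\beta|\le\sigma_H(M+\sqrt{2d})$. Finally,

$$J'\le2N\big(|\beta|+\sigma_\infty\sqrt{2d}\big)-N^2\le\big(|\beta|+\sigma_\infty\sqrt{2d}\big)^2 .\qquad∎$$

### C. Bounds due to privacy

Let $P$ be the joint law generated by a $(\gamma,\varepsilon,\delta)$-BDP controller, with marginals $P_X$ and $P_Y$. Fix $\alpha\in(0,1)$ and put $\Lambda=2e^\varepsilon/\alpha^2$. Define $\theta P'$ as the largest measure dominated by both $P$ and $\Lambda\,P_X\otimes P_Y$, where $\theta$ is its mass. If $\theta=0$, all terms involving $P'$ are omitted.

**Lemma 8.** We have

$$1-\theta\le\frac{\eta}{1-\alpha},\qquad \max\{I',M^2/2\}\le\log\Lambda+d .$$

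*Proof.* Let $\mathcal A=\{x:\mathbb P[x\approx X']\ge\alpha^2/2\}$ and $a=P_X(\mathcal A)$. By symmetry of $\approx$,

$$\gamma\le a^2+\alpha^2(1-a)\le\big(a+\alpha(1-a)\big)^2 .$$

Hence $1-a\le(1-\sqrt\gamma)/(1-\alpha)$. For $x\in\mathcal A$, averaging the privacy inequality over $x'\approx x$ gives $P_x(\mathcal S)\le\Lambda P_Y(\mathcal S)+\delta$ for all $\mathcal S$. Applying this to the sections of a measurable set $\mathcal E$, we obtain

$$1-\theta=\sup_{\mathcal E}\big[P(\mathcal E)-\Lambda(P_X\otimes P_Y)(\mathcal E)\big]\le\delta+(1-\delta)(1-a)\le\frac\eta{1-\alpha}.$$

Next, $D(P'\|P_X\otimes P_Y)\le\log(\Lambda/\theta)$. This divergence dominates both $I'$ and $\mathbb E'D(P'_{X|Y}\|P_X)$. The latter is at least $M^2/2$ by (1). ∎

For bounded $\varepsilon$, a sharper estimate of $M$ is needed.

**Lemma 9.** We have $\theta M^2\le\kappa(\varepsilon)^2+C\sqrt\eta$, where $C$ depends only on $\alpha$ and an upper bound for $\varepsilon$.

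*Proof.* Let $f(x,y)\le\Lambda$ be the density of $\theta P'$ with respect to $P_X\otimes P_Y$. With $X,X'$ independent and distributed as $P_X$, define

$$w(y)=\mathbb Ef(X,y),\quad v(y)=\mathbb E[Xf(X,y)],\quad \psi(y)=\mathbb E\big(f(X,y)-e^\varepsilon f(X',y)\big)_+ .$$

Then $w\le1$ almost everywhere, $\int w\,dP_Y=\theta$, and $\theta M^2=\int_{w>0}|v|^2/w\,dP_Y$.

For almost every $x$, the measure $f(x,\cdot)P_Y$ is dominated by $P_x$. Let $\tau(x)$ be its missing mass, so that $\mathbb E\tau(X)=1-\theta$. For every $\mathcal S$,

$$\int_{\mathcal S}\big(f(x,y)-e^\varepsilon f(x',y)\big)dP_Y\le P_x(\mathcal S)-e^\varepsilon P_{x'}(\mathcal S)+e^\varepsilon\tau(x').$$

Maximize over $\mathcal S$ and average over the pair. Since $\delta\le\eta$ and $1-\gamma\le2\eta$,

$$\int\psi\,dP_Y\le\delta+(1-\gamma)+e^\varepsilon(1-\theta)=O(\eta).\tag{6}$$

Fix $y$ with $v(y)\neq0$. Let $g,g'$ be the components of $X,X'$ in the direction of $v(y)$. Equation (4) gives the identity

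$$(|v|-\kappa w)\,\mathbb E(\kappa-g)_+=\mathbb E\left[\big(f(X,y)-e^\varepsilon f(X',y)\big)(g-\kappa)_+(\kappa-g')_+\right].$$

Replace the first factor on the right by its positive part, which is at most $\Lambda$, and apply Cauchy–Schwarz. This gives $|v|\le\kappa w+C_1\sqrt\psi$, with $C_1$ independent of $y$ and $T$. Hence $|v|^2/w\le(\kappa+C_1\sqrt{2\psi})^2$ wherever $w\ge1/2$.

Elsewhere we use $|v|^2/w\le\mathbb E[g^2f(X,y)]\le\Lambda$, together with $P_Y[w<1/2]\le2(1-\theta)$. Integration, (6) and Lemma 8 prove the claim. ∎

### D. Asymptotic analysis

*Proof of the upper bounds in Theorem 5.* All estimates below are uniform over the admissible controllers. On the discarded measure $P-\theta P'$, use $2\langle Z,Y\rangle-|Y|^2\le|Z|^2$ to get

$$J\le\theta J'+(1+\alpha)(1-\theta)T\sigma_2^2+\mathbb E\big(|Z|^2-(1+\alpha)T\sigma_2^2\big)_+ .\tag{7}$$

The variable $|Z|^2$ is a sum of $mT$ independent $\chi_1^2$ variables with weights at most $\sigma_\infty^2$. Its fourth central moment is $O(T^2)$. Hence the last term of (7) is at most $O(T^2)/(\alpha T\sigma_2^2)^3=o(1)$. We shall also use $\theta d\le1-\theta\le1$.

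(i) By passing to subsequences, assume that $\eta$ converges and that $\varepsilon$ converges in $(0,\infty]$. Lemmas 7 and 8 give

$$\theta J'\le2\varepsilon\sigma_H^2+O(1+\sqrt\varepsilon).$$

There are three cases.

- If $\varepsilon\to\infty$, this bound is $(1+o(1))\kappa^2\sigma_H^2$.
- If $\varepsilon$ is bounded and $\lim\eta>0$, it is $o(\eta T)$.
- If $\varepsilon$ is bounded and $\eta\to0$, then $d\to0$, and Lemmas 7 and 9 give $\theta J'\le\kappa^2\sigma_H^2+o(1)$.

In each case, insert the bound and $1-\theta\le\eta/(1-\alpha)$ into (7). Let $T\to\infty$ and then $\alpha\to0$.

(ii) Since $b_T(K)/K$ is nonincreasing and $b$ is continuous,

$$\theta\,b_T(\log\Lambda+d)\le\Big(\theta+\frac1{\log\Lambda}\Big)b_T(\log\Lambda)\le\theta Tb(\rho)+o(T).$$

Thus (5), (7) and Lemma 8 give

$$\frac JT\le b(\rho)+\frac\eta{1-\alpha}\big((1+\alpha)\sigma_2^2-b(\rho)\big)+o(1).$$

Let $T\to\infty$ and then $\alpha\to0$.

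Finally, if $\eta=0$, then $\theta=1$, and Lemmas 6 and 9 give the bound for every $T$. ∎

## IV. Design of controller

We first construct controllers with $\gamma=1$ and $\delta=0$. They protect every pair of references, including outliers.

Truncating the Hankel matrix gives an integer $k$, a block length $\ell=2k+1$, and unit vectors $p,q\in\mathbb R^{m\ell}$ with the following properties. The vector $p$ is supported on times $0,\dots,k$, the vector $q$ is supported on times $k,\dots,2k$, and

$$s:=q^\top L_\ell\,p>0$$

is as close to $\sigma_H$ as desired. Denote the $j$th block of a sequence by a superscript $(j)$. The variables $g_j=\langle p,X^{(j)}\rangle$ are independent and standard normal. Each is known in time to choose a multiple of $q$ as the output of block $j$.

### A. Bounded privacy level

For fixed $\varepsilon$, a single pulse at a random time is asymptotically optimal. The two-level weights below follow [9], and private selection among candidates is used in [16]. An online quota makes the selection causal.

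**Proposition 10.** For fixed $\varepsilon>0$, we have $\liminf_{T\to\infty}J_T^*(1,\varepsilon,0)\ge\kappa(\varepsilon)^2\sigma_H^2$.

*Proof.* Let $n=\lfloor T/\ell\rfloor$ and $n_1=\lfloor n\mathsf Q(\kappa)\rfloor$. Mark block $j$ if $g_j>\kappa$, with two exceptions:

- Once $n_1$ blocks are marked, mark no more.
- Once all remaining blocks are needed to reach $n_1$, mark them all.

Give block $j$ the weight $w_j=e^\varepsilon$ if it is marked, and $w_j=1$ otherwise. For every reference, the total weight is $W=n+(e^\varepsilon-1)n_1$.

Draw $\omega$ uniformly from $(0,W]$ in advance. Output $s\kappa q$ in the first block $j$ with $w_1+\dots+w_j\ge\omega$, and output zero at all other times. This rule is causal. Given any reference, block $j$ is selected with probability $w_j/W\in\{1/W,e^\varepsilon/W\}$. The output depends only on the selected index, so the controller is $(1,\varepsilon,0)$-BDP.

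Put $\zeta_j=\langle q,Z^{(j)}\rangle$. Then $\mathbb E\zeta_j^2\le\sigma_\infty^2$, $\mathbb E[\zeta_j\mid g_j]=sg_j$, and

$$J=\frac1W\sum_{j=1}^n\mathbb E\left[w_j(2s\kappa\zeta_j-s^2\kappa^2)\right].$$

Let $w_j^0$ be the weights obtained without the exceptions. Once an exception applies, it applies to all later blocks. Hence the number of changed weights is $|\#\{j:g_j>\kappa\}-n_1|$, whose mean is at most $\sqrt n+1$. By Cauchy–Schwarz, replacing $w_j$ with $w_j^0$ changes $J$ by $O(n^{-1/4})$.

Equation (4) says that $\mathbb E[w_j^0g_j]=\kappa\,\mathbb Ew_j^0$. Also, $n\mathbb Ew_1^0/W\to1$. Therefore $J\to s^2\kappa^2$. Let $s\to\sigma_H$. ∎

### B. Growing privacy level

The next construction turns a mutual information bound into a guarantee for all pairs. It combines a stopping rule, in the spirit of privacy filters [17], with the familiar device of occasionally releasing a sample independent of the data.

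**Proposition 11.** Suppose that a controller on a horizon $\ell$ has $I(X;Y)<K$ and $J>J_0$. Then, for all large $n$, there is a $(1,nK,0)$-BDP controller with improvement at least $nJ_0$ on every horizon $T\ge n\ell$.

*Proof.* Round each $y(t)$ to a sufficiently fine and large finite grid. With a small probability, replace the whole output by a uniformly random grid sequence. Then subtract the mean. These steps preserve causality and both strict inequalities. We may thus assume that $Y$ is centered and has a law $\pi$ with full support on a finite alphabet. The information density $i(x,y)=\log(P_x(y)/\pi(y))$ has mean $I(X;Y)$ and is at most $C=-\log\min\pi$.

Fix a small $\alpha>0$. With probability $\alpha$, output $n$ independent blocks drawn from $\pi$. Otherwise, restart the given controller on each block with a fresh seed, and accumulate the values $i(X^{(j)},Y^{(j)})$. Once their sum exceeds $nK-C-\log(2/\alpha)$, draw all remaining blocks independently from $\pi$. Output zero after the $n$th block.

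For large $n$, the accumulated sum never exceeds $nK-\log(2/\alpha)$. Hence, for every reference $x$, the new output law satisfies

$$\alpha\,\pi^{\otimes n}\le P_x\le\Big(\alpha+\frac\alpha2e^{nK}\Big)\pi^{\otimes n}\le\alpha e^{nK}\pi^{\otimes n}.$$

This proves privacy.

Given the past, a block run by the original controller contributes exactly $J$ to (3). Indeed, its output is centered, so the part of $Z$ inherited from earlier blocks contributes nothing. A block drawn from $\pi$ contributes $-\mathbb E_\pi|Y|^2$. Since $I(X;Y)<K$, the strong law of large numbers shows that the probability of crossing the threshold tends to zero. The improvement per block therefore tends to $(1-\alpha)J-\alpha\mathbb E_\pi|Y|^2$, which exceeds $J_0$ for small $\alpha$. ∎

### C. Attainment of the bounds

*Proof of the lower bounds in Theorem 5.* First let $\gamma=1$ and $\delta=0$.

For (i), pass again to subsequences on which $\varepsilon$ converges. A finite limit is covered by Proposition 10 and the continuity of $\kappa$. If $\varepsilon\to\infty$, consider the block controller

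$$Y=s\tau\big(\tau g_1+\sqrt{1-\tau^2}\,g'\big)q,\qquad0<\tau<1,$$

where $g'$ is an independent standard normal variable. It has $J=s^2\tau^2$ and $I(X;Y)=-\frac12\log(1-\tau^2)$. Their ratio tends to $2s^2$ as $\tau\to0$. Thus Proposition 11 applies with $J_0/K$ arbitrarily close to $2\sigma_H^2$. Take $n=\lfloor\varepsilon/K\rfloor$, for which $n\ell\le T$ eventually because $\varepsilon=o(T)$. This gives $J_T^*\ge(2-o(1))\varepsilon\sigma_H^2$, as required.

For (ii), take $0<\rho'<\rho''<\rho$. Choose a horizon $\ell$ and a controller with $I(X;Y)\le\rho'\ell$ and $J/\ell$ arbitrarily close to $b(\rho')$. Apply Proposition 11 with $K=\rho''\ell$ and $n=\lfloor T/\ell\rfloor$, and then let $\rho'\to\rho$.

Now let $\gamma$ and $\delta$ be arbitrary. Choose a symmetric set $\mathcal A\subset\mathbb R^m$ with $\mathbb P[\xi(0)\in\mathcal A]=\sqrt\gamma$. If $\xi(0)\notin\mathcal A$, or if an independent coin of probability $\delta$ comes up, output $Y=Z$. Otherwise, output $y(0)=0$ and run a $(1,\varepsilon,0)$-BDP controller on $\xi(1),\dots,\xi(T-1)$.

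Almost every pair of references with first innovations in $\mathcal A$ satisfies $x\approx x'$. The controller is therefore $(\gamma,\varepsilon,\delta)$-BDP. The first branch has probability $\eta$, and the choice of branch is independent of the later innovations. The symmetry of $\mathcal A$ removes the cross term with $\xi(0)$ in the second branch. Hence

$$J_T^*(\gamma,\varepsilon,\delta)\ge\eta\big(T\sigma_2^2-O(1)\big)+(1-\eta)J_{T-1}^*(1,\varepsilon,0).$$

This proves (ii). It also proves (i), where $\eta\kappa(\varepsilon)^2=o(T)\,\eta$. ∎

Thus, to first order, the best use of $\gamma$ and $\delta$ is to give up privacy entirely on a fraction $\eta$ of the runs. In case (i), this disclosure dominates the improvement as soon as $\eta\gg\kappa(\varepsilon)^2/T$.

### D. Comparison with Gaussian noise mechanisms

A linear loop with independent Gaussian noise injected anywhere has the form $Y=FX+W$, with $F$ block lower triangular. If $\Sigma_w$ is singular, read its inverse as the pseudoinverse.

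**Corollary 12.** If such a loop is $(\gamma,\varepsilon,\delta)$-BDP with $\gamma>0$ and $\delta<1/2$, then

$$J\le\sigma_H^2\left(\varepsilon+\log\frac1{\gamma(1-2\delta)}\right).\tag{8}$$

If it also satisfies (2), then

$$J\le\frac{T\sigma_2^2}{1+c(\gamma,T)^2\mathsf R(\varepsilon,\delta)^2}.\tag{9}$$

*Proof.* The range of $F$ lies in that of $\Sigma_w$, since otherwise almost all pairs have mutually singular output laws. Let $\mathcal O=F^\top\Sigma_w^{-1}F$ have eigenvalues $\lambda_i$. Then $\mathbb E[X\mid Y]$ has covariance $\mathcal O(I+\mathcal O)^{-1}$.

Put $\mu^2=(x-x')^\top\mathcal O(x-x')$. For $\mu>0$, the set $\{\log(dP_x/dP_{x'})\ge\mu^2/2\}$ has probability $1/2$ under $P_x$ and at most $e^{-\mu^2/2}/2$ under $P_{x'}$. Thus $x\approx x'$ implies $e^{-\mu^2/2}\ge(1-2\delta)e^{-\varepsilon}$. Averaging over the pair gives

$$\gamma(1-2\delta)e^{-\varepsilon}\le\prod_i(1+2\lambda_i)^{-1/2}\le\exp\Big(-\sum_i\frac{\lambda_i}{1+\lambda_i}\Big).$$

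Lemma 6 now yields (8). For (9), combine (2) with

$$J\le\mathbb E\big|\mathbb E[Z\mid Y]\big|^2={\rm Tr}\big(L_T\mathcal O(I+\mathcal O)^{-1}L_T^\top\big).\qquad∎$$

Fix $0<\gamma<1$ and $0<\delta<1/2$, and let $1\ll\varepsilon\ll T$. Then (8) is asymptotically half of what can be achieved even with $\gamma=1$ and $\delta=0$. The bound (9) is asymptotic to $\varepsilon\sigma_2^2/m$. Designs based on (2) therefore lose a factor of at least $2m\sigma_H^2/\sigma_2^2$, even if the linear controller is optimized together with the noise.

## V. Numerical example

Take the plant of [5, Section V], for which $C_pB_p=-0.06$, and the lowpass reference $r(t)=ar(t-1)+\xi(t)$ with $0<a<1$. Then $h_j=a^{j+1}$. The scalar sequential rate-distortion formula [10], [11] gives $b$ in closed form:

$$\sigma_2^2=\frac{a^2}{1-a^2},\qquad\sigma_H^2=\frac{a^2}{(1-a^2)^2},\qquad b(\rho)=\frac{a^2}{1-a^2}-\frac{a^2}{e^{2\rho}-a^2}.$$

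The loss factor above is $2/(1-a^2)$, which is unbounded for slowly varying references.

Let $a=0.97$, so that $\sigma_2^2\approx15.92$ and $\sigma_H^2\approx269.4$. The example in [5] uses $\varepsilon=T$, $\gamma=0.5$ and $\delta=0.1$. With $\varepsilon=T\to\infty$, Theorem 5 and (9) give the following mean squared errors per step.

| Controller | Error |
|---|---|
| Plant at rest | $16.92$ |
| Any linear Gaussian loop satisfying (2), $\gamma=0.5$, $\delta=0.1$ | at least $8.96$ |
| Optimal, $\gamma=1$, $\delta=0$ | $1.15$ |
| Optimal, $\gamma=0.5$, $\delta=0.1$ | $1.09$ |
| No privacy constraint | $1$ |

The level $\varepsilon=T$ is a weak guarantee for the trajectory as a whole, and a fixed level is far more restrictive. For $(\gamma,\varepsilon,\delta)=(1,1,0)$ we have $\kappa\approx0.40$. No controller can then reduce the *total* error by more than about $43$, however long the horizon. This is less than the error accumulated in three steady-state steps at rest.

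## VI. Conclusion

We determined, to first order, the best tracking performance of arbitrary causal controllers under pairwise Bayesian differential privacy. The Hankel norm governs sublinear privacy levels, the sequential rate-distortion function governs linear ones, and $\gamma$ and $\delta$ enter only through $\sqrt\gamma\,(1-\delta)$. Exact values at a finite horizon and unstable reference models remain open.
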